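\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\jj}{\mathrm j}

\begin{document}

\title{A class of complex nonsymmetric algebraic Riccati equations defined by a sharp dominance condition on a line or a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

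\begin{abstract}
We study the extremal solution of a complex nonsymmetric algebraic Riccati equation (NARE), that is, the solution which splits the spectrum of the associated block matrix along a given line or circle $\Gamma$. Prescribe the diagonal entries of this matrix and upper bounds for its deleted row sums. We show that all NAREs with these data have an extremal solution if and only if the diagonal entries lie on the proper sides of $\Gamma$ and no oval of Cassini meets $\Gamma$. The solution is then unique. For such data this is the optimal form of the existence theorems of Liu \& Xue (2012) and Dong, Li \& Liu (2018), whose hypotheses keep every Gershgorin disc away from a line. More generally, we give a necessary and sufficient cycle condition for row sums with entry-dependent weights, provided that the weights of the quadratic coefficient form a matrix of rank at most one. This proviso cannot be dropped. Under it, the nonstrict cycle inequalities still give a weakly extremal solution, with no irreducibility assumption. In the strict case, a doubling algorithm preceded by one Sylvester solve is free of breakdown and converges quadratically for every pair of shifts symmetric with respect to $\Gamma$.

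\medskip\noindent
\emph{Keywords:} nonsymmetric algebraic Riccati equation; extremal solution; ovals of Cassini; cycle condition; doubling algorithm.
\end{abstract}

\section{Introduction}

This paper is concerned with the complex nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
XCX-XD-AX+B=0
\end{equation}
for $X\in\mathbb C^{m\times n}$, with coefficients $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{m\times n}$, $C\in\mathbb C^{n\times m}$ and $D\in\mathbb C^{n\times n}$. We attach to it the matrices
\begin{equation}\label{HQ}
H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix},\qquad
Q=JH=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad
J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},
\end{equation}
and the dual equation
\begin{equation}\label{dual}
YBY-YA-DY+C=0 .
\end{equation}

We first fix the notation. The entries, spectrum and spectral radius of a matrix $X$ are $[X]_{kl}$, $\sigma(X)$ and $\rho(X)$, and $X[\cT]$ is its principal submatrix on the index set $\cT$. The modulus $|X|$ and inequalities between matrices are entrywise. The imaginary unit is $\jj$, and $z-X$ stands for $zI-X$. Put $\cD=\{1,\dots,n\}$ and $\cA=\{n+1,\dots,n+m\}$. Rows and columns of $A,B,C,D$ are numbered by their positions in $H$, and $(x,y)$ is the column vector with parts $x$ on $\cD$ and $y$ on $\cA$. We write $h_k=[H]_{kk}$ and $H=\Lambda+N$, where $\Lambda=\operatorname{diag}(h_k)$. Throughout, $\Gamma$ is a straight line or a circle, and $\Omega_+$, $\Omega_-$ are the two components of $\mathbb C\setminus\Gamma$, in either order.

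Three definitions are needed. They describe the solution we look for, the information available about the coefficients, and the condition imposed on that information.

\begin{definition}\label{def:ext}
A solution $\Phi$ of \eqref{nare} is \emph{extremal} if $\sigma(D-C\Phi)\subset\Omega_+$ and $\sigma(\Phi C-A)\subset\Omega_-$. It is \emph{weakly extremal} if this holds with the closures $\overline\Omega_\pm$. A solution $\Psi$ of \eqref{dual} is extremal if $\sigma(B\Psi-A)\subset\Omega_-$ and $\sigma(D-\Psi B)\subset\Omega_+$.
\end{definition}

\begin{definition}\label{def:fam}
Let $h\in\mathbb C^{n+m}$, and let $W=(w_{kl})$ be a nonnegative matrix of order $n+m$ with zero diagonal. The family $\cF(h,W)$ consists of all $H$ with diagonal $h$ such that
\[
\sum_{l\ne k}\frac{|[H]_{kl}|}{w_{kl}}\le1,\qquad k=1,\dots,n+m .
\]
If $w_{kl}=0$ and $k\neq l$, this means that $[H]_{kl}=0$ and the term is omitted. The blocks of $W$ in the positions of $B$ and $C$ are denoted by $W_B$ and $W_C$.
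\end{definition}

For $w_{kl}=r_k$ ($l\neq k$), the family is given by the bounds $\sum_{l\ne k}|[H]_{kl}|\le r_k$ on the deleted row sums. Other weights express scalings and sparsity patterns.

\begin{definition}\label{def:dom}
The pair $(h,W)$ is \emph{$\Gamma$-dominant} if
\begin{equation}\label{sides}
h_j\in\Omega_+\quad(j\in\cD),\qquad h_i\in\Omega_-\quad(i\in\cA),
\end{equation}
and if every cycle $(k_0,\dots,k_p)$, where $p\ge2$, $k_p=k_0$ and $k_0,\dots,k_{p-1}$ are distinct, satisfies
\begin{equation}\label{cyc}
\prod_{s=0}^{p-1}|z-h_{k_s}|>\prod_{s=0}^{p-1}w_{k_sk_{s+1}}\qquad\text{for all }z\in\Gamma .
\end{equation}
The pair is \emph{weakly $\Gamma$-dominant} if \eqref{sides} holds and \eqref{cyc} holds with $\ge$. The NARE \eqref{nare} is \emph{in class $\mathbb H^\Gamma$} if $H\in\cF(h,W)$ for some $\Gamma$-dominant pair with $\operatorname{rank}W_C\le1$.
\end{definition}

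Several narrower classes have been studied. Guo \cite{Guo01} treated the case where $Q$ is a nonsingular or an irreducible singular M-matrix; see \cite{Guo13} for reducible singular M-matrices. H-matrices with positive or negative diagonal were treated in \cite{Guo07}. Liu \& Xue \cite{LX} introduced the complex class $\mathbb H^*$, and Dong, Li \& Liu \cite{DLL} (see also \cite{DLL21}) the classes $\mathbb H^\omega$, $0\le\omega\le1$, with $\mathbb H^1=\mathbb H^*$. The NARE is in class $\mathbb H^\omega$ if the matrix $Q_\omega$ with entries
\[
[Q_\omega]_{kk}=\omega\operatorname{Re}[Q]_{kk}+(1-\omega)\operatorname{Im}[Q]_{kk},\qquad [Q_\omega]_{kl}=-|[Q]_{kl}|\quad(k\ne l)
\]
is a nonsingular M-matrix. By the main theorem of \cite{DLL} (Theorem 3.1 there), if $Q_\omega$ has positive row sums, then \eqref{nare} and \eqref{dual} have unique extremal solutions for
\begin{equation}\label{omega}
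\Omega_+=\{z:\ \omega\operatorname{Re}z+(1-\omega)\operatorname{Im}z>0\},
\end{equation}
and these are majorized by the solutions of an M-matrix equation. Dong \& Li later considered H-matrices whose diagonal lies on one ray \cite{DL20}, and the case where $Q_\omega$ is an irreducible singular M-matrix \cite{DL21}. All these hypotheses have a common feature. After a diagonal similarity, the Gershgorin discs of $H$ with indices in $\cD$ and in $\cA$ lie on opposite sides of a line.

We replace this sufficient condition by an exact one. If $\operatorname{rank}W_C\le1$, then every NARE of the family $\cF(h,W)$ has an extremal solution if and only if $(h,W)$ is $\Gamma$-dominant (Theorem \ref{main}). For the data used in \cite{DLL}, namely the diagonal and the deleted row sums, the condition says that \eqref{sides} holds and that Brauer's ovals of Cassini miss $\Gamma$ (Theorem \ref{cassini}). It covers equations whose two groups of Gershgorin discs overlap under every diagonal similarity.

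Two ingredients are classical. The first is eigenvalue inclusion by ovals and by cycle products, due to Brauer \cite{Brauer} and Brualdi \cite{Brualdi}; its sharpness was studied in \cite{VK,Varga01}. It separates the eigenvalues of $H$, but separated eigenvalues do not imply that an extremal solution exists. The second is the theorem that $I+K$ has a canonical factorization if $K$ is strictly contractive on a line or a circle \cite{GL,tHKR}, together with the correspondence between such factorizations and Riccati equations \cite{BGKR}. For related results on accretive block operator matrices, see \cite{LT}. The new step is the passage from the first ingredient to the second: the rank condition allows us to close every walk occurring in a resolvent expansion. Without the rank condition the theorem is false (Proposition \ref{counter}).

Section 2 collects auxiliary results, and Section 3 proves the main theorem. Section 4 treats weakly dominant pairs. Section 5 shows how to compute the extremal solution in class $\mathbb H^\Gamma$ by doubling, with no lower bound on the size of the parameters. Section 6 contains examples, and Section 7 concludes.

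\section{Preliminary knowledge}

Let $\cK_\pm$ be the space of rational functions that vanish at infinity and have all their poles in $\Omega_\pm$. We use the same symbols for vectors and matrices of such functions. Note that $\cK_+\cap\cK_-=\{0\}$.

If $\sigma(H)\cap\Gamma=\emptyset$, let $\cV_\pm$ be the spectral subspace of $H$ for $\Omega_\pm$. Then $v\in\cV_\pm$ if and only if $(z-H)^{-1}v\in\cK_\pm$. We say that $H$ is \emph{split} if it has $n$ eigenvalues in $\Omega_+$ and $m$ in $\Omega_-$, counted with multiplicity. The first lemma is standard.

\begin{lemma}\label{graph}
The NARE \eqref{nare} has an extremal solution $\Phi$ if and only if $H$ is split and $\cV_+$ contains no nonzero vector $(0,y)$. In that case $\cV_+=\{(x,\Phi x):x\in\mathbb C^n\}$, and $\Phi$ is the only solution $X$ with $\sigma(D-CX)\subset\Omega_+$.
\end{lemma}

\begin{proof}
For every $X$,
\begin{equation}\label{sim}
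\begin{pmatrix}I&0\\-X&I\end{pmatrix}H\begin{pmatrix}I&0\\X&I\end{pmatrix}
=\begin{pmatrix}D-CX&-C\\XCX-XD-AX+B&XC-A\end{pmatrix}.
\end{equation}
So an extremal solution forces $H$ to be split. If $H$ is split, then $X$ is a solution with $\sigma(D-CX)\subset\Omega_+$ exactly when its graph is $\cV_+$, and such a solution is extremal. An $n$-dimensional subspace is a graph exactly when it contains no nonzero vector $(0,y)$.
\end{proof}

On $L^2(\Gamma)$ we use the inner product $\langle f,g\rangle=\frac1{2\pi}\int_\Gamma f\bar g\,|dz|$. For a vector or matrix function $F$, let $|F|_2$ and $|F|_\infty$ be the nonnegative arrays formed by the $L^2(\Gamma)$ norms and the $L^\infty(\Gamma)$ norms of its entries.

\begin{lemma}\label{orth}
The spaces $\cK_+$ and $\cK_-$ are orthogonal in $L^2(\Gamma)$.
\end{lemma}

\begin{proof}
After an affine change of variable, $\Gamma$ is the real line or the unit circle. Let $f\in\cK_+$ and $g\in\cK_-$. On the line, $f(z)\overline{g(\bar z)}$ is $O(z^{-2})$ and has poles on one side only, so its integral is zero. On the circle, one of $f,g$ is a series in $z^{-1},z^{-2},\dots$ and the other is a series in $1,z,z^2,\dots$.
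\end{proof}

In the next two lemmas we assume that $\sigma(D)\subset\Omega_+$ and $\sigma(-A)\subset\Omega_-$. We can then define a matrix function $M$ and a matrix $X_0$ by
\begin{equation}\label{MX}
M(z)=(z+A)^{-1}B(z-D)^{-1},\qquad AX_0+X_0D=B .
\end{equation}

\begin{lemma}\label{ident}
We have
\begin{equation}\label{pf}
M(z)=X_0(z-D)^{-1}-(z+A)^{-1}X_0 .
\end{equation}
If rational vector functions $f,g,x,y$ satisfy $(z-H)(f,g)=(x,y)$, then
\begin{equation}\label{key}
f=(z-D)^{-1}(x-Cg),\qquad g+MCg=Mx+(z+A)^{-1}y .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{pf} follows from $B=(z+A)X_0-X_0(z-D)$. For \eqref{key}, solve $(z-D)f+Cg=x$ for $f$ and insert the result in $-Bf+(z+A)g=y$.
\end{proof}

The next lemma is an entrywise form of the contraction argument behind the factorization theorem quoted in Section 1.

\begin{lemma}\label{gain}
Suppose that $\rho(|M|_\infty|C|)<1$. Let $g$ be a vector with entries in $L^2(\Gamma)$ such that $\langle[g+MCg]_i,g_i\rangle=0$ for all $i\in\cA$. Then $g=0$.
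\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $|g|_2\le|MCg|_2\le|M|_\infty|C|\,|g|_2$. Iterating this yields $|g|_2=0$.
\end{proof}

For $H\in\cF(h,W)$, put $\theta_{kl}=|[H]_{kl}|/w_{kl}$ if $w_{kl}>0$, and $\theta_{kl}=0$ otherwise. The matrix $\Theta=(\theta_{kl})$ is substochastic. For a walk $\gamma=(k_0,\dots,k_p)$ of length $p(\gamma)=p$, put
\[
\theta(\gamma)=\prod_{s=0}^{p-1}\theta_{k_sk_{s+1}},\qquad
\nu_z(\gamma)=\prod_{s=0}^{p-1}\frac{w_{k_sk_{s+1}}}{|z-h_{k_s}|}.
\]
The last lemma is a weighted version of Brualdi's inclusion theorem \cite{Brualdi}.

\begin{lemma}\label{bru}
Let $(h,W)$ be $\Gamma$-dominant and let $H\in\cF(h,W)$.

1. There is $q\in(0,1)$ such that $\nu_z(\gamma)\le q^{p(\gamma)}$ for all closed walks $\gamma$ and all $z\in\Gamma$.

2. $\rho(|(z-\Lambda)^{-1}N|)\le q$ for all $z\in\Gamma$.

3. Each principal submatrix $H[\cT]$ has $\#(\cT\cap\cD)$ eigenvalues in $\Omega_+$ and the others in $\Omega_-$. In particular, $H$ is split, $\sigma(D)\subset\Omega_+$ and $\sigma(-A)\subset\Omega_-$.
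\end{lemma}

\begin{proof}
For each of the finitely many cycles, $\nu_z(\gamma)$ is continuous and less than $1$ on $\Gamma$, and it tends to $0$ at infinity. This gives part 1 for cycles. A closed walk decomposes into cycles and loops, and loops have weight zero. So part 1 holds in general. Next,
\[
\operatorname{tr}\big(|(z-\Lambda)^{-1}N|^p\big)=\sum_{\gamma\text{ closed},\ p(\gamma)=p}\theta(\gamma)\nu_z(\gamma)
\le q^p\operatorname{tr}\Theta^p\le(n+m)q^p .
\]
Since $\rho(X)=\limsup_p|\operatorname{tr}X^p|^{1/p}$, part 2 follows. It implies that $(\Lambda+tN)[\cT]$ has no eigenvalue on $\Gamma$ for $0\le t\le1$. Part 3 now follows from \eqref{sides} and the continuity of eigenvalues.
\end{proof}

Definitions \ref{def:fam} and \ref{def:dom} and Lemma \ref{bru} remain meaningful and valid if one of the groups $\cD,\cA$ is empty.

\section{The existence and uniqueness of the extremal solution in class $\mathbb H^\Gamma$}

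\begin{theorem}\label{main}
Let $\Gamma$ be a line or a circle, and suppose that $\operatorname{rank}W_C\le1$. Then the NARE \eqref{nare} has an extremal solution for every $H\in\cF(h,W)$ if and only if $(h,W)$ is $\Gamma$-dominant. In that case the following hold for each $H\in\cF(h,W)$, with $M$ and $X_0$ as in \eqref{MX}.

1. The extremal solution $\Phi$ is the only solution $X$ with $\sigma(D-CX)\subset\Omega_+$.

2. $\rho(|M|_\infty|C|)<1$, and
\begin{equation}\label{bound}
|\Phi-X_0|\le|M|_2\,|C|\,\big(I-|M|_\infty|C|\big)^{-1}|M|_2 .
\end{equation}
If $\operatorname{rank}W_B\le1$ is assumed instead, then the same equivalence holds for the dual equation \eqref{dual}, and its extremal solution is the only solution $Y$ with $\sigma(BY-A)\subset\Omega_-$.
\end{theorem}

\begin{proof}
Interchanging the groups $\cD,\cA$ and the regions $\Omega_+,\Omega_-$ turns \eqref{nare} into \eqref{dual}, so it is enough to treat \eqref{nare}. We establish in turn:

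i. the necessity of $\Gamma$-dominance;

ii. the inequality $\rho(|M|_\infty|C|)<1$;

iii. the existence and uniqueness of $\Phi$;

iv. the bound \eqref{bound}.

\medskip
(i). The diagonal matrix $\Lambda$ belongs to the family. It has $C=0$, so the existence of an extremal solution for it gives \eqref{sides}. Suppose that \eqref{cyc} fails for a cycle $(k_0,\dots,k_p)$ at a point $z\in\Gamma$. Then we can choose entries with
\[
|[H]_{k_sk_{s+1}}|\le w_{k_sk_{s+1}},\qquad
\prod_{s=0}^{p-1}[H]_{k_sk_{s+1}}=\prod_{s=0}^{p-1}(z-h_{k_s}),
\]
and set all other off-diagonal entries to zero. Each row has at most one nonzero off-diagonal entry, so $H\in\cF(h,W)$. Moreover $\det(z-H)=0$. Hence $H$ is not split, and by Lemma \ref{graph} there is no extremal solution.

\medskip
(ii). From now on, $(h,W)$ is $\Gamma$-dominant and $H\in\cF(h,W)$. By the rank condition there are $c_j,d_i\ge0$ with
\[
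w_{ji}=c_jd_i\qquad(j\in\cD,\ i\in\cA).
\]
Call a walk a \emph{passage} if it consists of one or more indices in $\cA$ followed by one or more indices in $\cD$. Let $\Pi_{ij}$ be the set of passages from $i\in\cA$ to $j\in\cD$. By Lemma \ref{bru}, for $z\in\Gamma$ the Neumann expansions of $(z+A)^{-1}$ and $(z-D)^{-1}$ about the diagonal parts converge absolutely. Multiplying them, we find
\[
[M(z)]_{ij}=\sum_{(k_0,\dots,k_p)\in\Pi_{ij}}\frac1{z-h_j}\prod_{s=0}^{p-1}\frac{[H]_{k_sk_{s+1}}}{z-h_{k_s}} .
\]
For $\gamma\in\Pi_{ij}$, let $\gamma^\circ$ be the closed walk obtained by appending the step from $j$ back to $i$. Then $\nu_z(\gamma^\circ)=\nu_z(\gamma)\,c_jd_i/|z-h_j|$, and therefore
\[
c_jd_i\,|[M(z)]_{ij}|\le\sum_{\gamma\in\Pi_{ij}}\theta(\gamma)\nu_z(\gamma^\circ)
\le\sum_{\gamma\in\Pi_{ij}}\theta(\gamma)\,q^{p(\gamma)+1}.
\]
The right side does not depend on $z$, so it also bounds $c_jd_i[|M|_\infty]_{ij}$. Let $l\in\cA$. We multiply by $\theta_{jl}d_l$, use $|[C]_{jl}|=\theta_{jl}c_jd_l$, and sum over $j$. This gives
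\begin{equation}\label{loop}
d_i\,\big[|M|_\infty|C|\big]_{il}\le q^2\,[P]_{il}\,d_l,\qquad\text{where}\quad
[P]_{il}=\sum_{j\in\cD}\sum_{\gamma\in\Pi_{ij}}\theta(\gamma)\theta_{jl}.
\end{equation}
Consider the Markov chain, possibly killed, with transition matrix $\Theta$ and initial state $i$. The number $[P]_{il}$ is the probability that the chain makes a step from $\cD$ to $\cA$ and that the first such step ends at $l$. These events are disjoint for different $l$, so $P$ is substochastic.

The columns of $|M|_\infty|C|$ with $d_l=0$ vanish. By \eqref{loop}, the principal submatrix on the remaining indices is diagonally similar to a nonnegative matrix with row sums at most $q^2$. Hence $\rho(|M|_\infty|C|)\le q^2<1$.

\medskip
(iii). By Lemma \ref{bru}, $H$ is split. Let $(0,y)\in\cV_+$ and $(f,g)=(z-H)^{-1}(0,y)$. Then $g\in\cK_+$, while \eqref{key} gives
\[
g+MCg=(z+A)^{-1}y\in\cK_- .
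\]
Lemmas \ref{orth} and \ref{gain} yield $g=0$, and so $y=0$. Lemma \ref{graph} now gives the existence of $\Phi$ and assertion 1.

\medskip
(iv). Put $R=D-C\Phi$ and $F=\Phi(z-R)^{-1}\in\cK_+$. This is the lower block of $(z-H)^{-1}\binom I\Phi$. By \eqref{key},
\begin{equation}\label{Feq}
F=M-MCF+(z+A)^{-1}\Phi .
\end{equation}
The last term lies in $\cK_-$, so Lemma \ref{orth} gives
$|F|_2\le|M-MCF|_2\le|M|_2+|M|_\infty|C|\,|F|_2$. Thus
\[
|F|_2\le(I-|M|_\infty|C|)^{-1}|M|_2 .
\]
By \eqref{Feq} and \eqref{pf}, the sum of the residues of $-MCF$ in $\Omega_+$ is $\Phi-X_0$. Since $MCF=O(z^{-2})$, this sum equals $\pm\frac1{2\pi\jj}\int_\Gamma MCF\,dz$. The Cauchy--Schwarz inequality gives $|\Phi-X_0|\le|M|_2|C|\,|F|_2$, and \eqref{bound} follows.
\end{proof}

For row sums, scaled or not, both rank conditions hold automatically and only cycles of length two matter.

\begin{theorem}\label{cassini}
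Let $\Gamma$ be a line or a circle. Fix $h_k\in\mathbb C$, $r_k\ge0$ and $u_k>0$ for $k=1,\dots,n+m$, and consider all matrices $H$ with diagonal $h$ and
\begin{equation}\label{rows}
\sum_{l\ne k}|[H]_{kl}|\,u_l\le r_ku_k,\qquad k=1,\dots,n+m .
\end{equation}
The following statements are equivalent.

1. For each such $H$, \eqref{nare} has a solution $\Phi$ with $\sigma(D-C\Phi)\subset\Omega_+$, and \eqref{dual} has a solution $\Psi$ with $\sigma(B\Psi-A)\subset\Omega_-$.

2. For each such $H$, \eqref{nare} has an extremal solution.

3. Condition \eqref{sides} holds, and
\begin{equation}\label{oval}
|z-h_k|\,|z-h_l|>r_kr_l\qquad\text{for all }z\in\Gamma\text{ and all }k\ne l .
\end{equation}
When they hold, the solutions $\Phi$ and $\Psi$ in statement 1 are unique.
\end{theorem}

\begin{proof}
The matrices in question form $\cF(h,W)$ with $w_{kl}=r_ku_k/u_l$ for $k\ne l$. Both $W_B$ and $W_C$ have rank at most one, and the right side of \eqref{cyc} is $\prod_s r_{k_s}$. For cycles of length two, \eqref{cyc} is \eqref{oval}. Conversely, multiplying \eqref{oval} over the steps of any cycle gives the square of \eqref{cyc}. So statement 3 means that $(h,W)$ is $\Gamma$-dominant.

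By Theorem \ref{main}, statements 2 and 3 are equivalent, and they imply statement 1 and the uniqueness. Finally, statement 1 implies that $H$ is split, so $\Phi$ is extremal by \eqref{sim}.
\end{proof}

\begin{remark}\label{rem}
\mbox{}

1. Let the NARE be in class $\mathbb H^\omega$, and take $\Omega_+$ from \eqref{omega}. Choose $u>0$ with $Q_\omega u>0$, and define $r_k$ by equality in \eqref{rows}. Then \eqref{sides} holds and
\begin{equation}\label{dist}
\operatorname{dist}(h_k,\Gamma)=\frac{[Q_\omega]_{kk}}{\sqrt{\omega^2+(1-\omega)^2}}\ge[Q_\omega]_{kk}>r_k .
\end{equation}
Hence \eqref{oval} holds, and $\mathbb H^\omega\subset\mathbb H^\Gamma$. Nonsingular H-matrices whose diagonal lies on a ray \cite{Guo07,DL20} are covered in the same way, with $\Gamma$ the line through $0$ perpendicular to the ray.

2. For the half-plane \eqref{omega} we have $-\Omega_-=\Omega_+$. So statement 1 of Theorem \ref{cassini} is exactly the existence assertion for extremal solutions in \cite[Theorem 3.1]{DLL}. No hypothesis on the diagonal and on bounds for the deleted row sums can give this assertion in more cases than statement 3 does. On a line, each inequality \eqref{oval} says that one real quartic polynomial is positive.

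3. In class $\mathbb H^\omega$, uniqueness identifies $\Phi$ with the solution found in \cite{LX,DLL}, so their M-matrix majorant still applies there. We do not extend that majorant to class $\mathbb H^\Gamma$. Its place is taken by \eqref{bound}.
\end{remark}

\section{The existence of a weakly extremal solution for weakly dominant pairs}

If equality is allowed in \eqref{cyc}, eigenvalues of $H$ may reach $\Gamma$ and the bound \eqref{bound} may become infinite. The solution nevertheless stays finite.

\begin{theorem}\label{weak}
Let $\Gamma$ be a line or a circle, let $(h,W)$ be weakly $\Gamma$-dominant with $\operatorname{rank}W_C\le1$, and let $H\in\cF(h,W)$. For $0<t<1$, the NARE associated with $H(t)=\Lambda+tN$ has an extremal solution $\Phi(t)$. The limit $\lim_{t\uparrow1}\Phi(t)$ exists and is a weakly extremal solution of \eqref{nare}.
\end{theorem}

\begin{proof}
The pair $(h,tW)$ is $\Gamma$-dominant, and $H(t)\in\cF(h,tW)$ has the same matrix $\Theta$ as $H$. So $\Phi(t)$ exists by Theorem \ref{main}. The rest of the proof has four steps:

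i. principal submatrices with $\rho(\Theta[\cT])<1$ belong to the strict case;

ii. if $\Phi(t)$ is unbounded, its graphs have a limiting unit vector $v=(0,y)$;

iii. $v$ vanishes on every closed class of $\Theta$;

iv. $v$ vanishes elsewhere, and $\Phi(t)$ converges.

\medskip
(i). Suppose that $\rho(\Theta[\cT])<1$. Choose $u>0$ and $s\in(0,1)$ with $\Theta[\cT]u\le su$, and put $w'_{kl}=sw_{kl}u_k/u_l$ for $k,l\in\cT$. These weights satisfy the rank condition, and the weight of a cycle of length $p$ is multiplied by $s^p$. So they define a $\Gamma$-dominant pair on $\cT$. Its family contains $H(t)[\cT]$ for all $t\in[0,1]$.

\medskip
(ii). Suppose that $\|\Phi(t)\|\to\infty$ along a sequence $t\uparrow1$. Along a subsequence there are unit vectors $v_t=(x_t,y_t)$ in the graph of $\Phi(t)$ with $v_t\to v=(0,y)$. Put
\[
\varphi_t=(z-H(t))^{-1}v_t\in\cK_+,\qquad\varphi=(z-H)^{-1}v .
\]
If the columns of $U_t$ are an orthonormal basis of the graph, then
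$\varphi_t=U_t(z-U_t^*H(t)U_t)^{-1}U_t^*v_t$. The matrices $U_t^*H(t)U_t$ are bounded and have their spectra in $\Omega_+$. By the Schur form, the functions $\varphi_t$ are uniformly bounded on any set at a positive distance from $\Omega_+$. Passing to a subsequence on which $U_t$ converges, we also see that all poles of $\varphi$ lie in $\overline\Omega_+$.

\medskip
(iii). Let $\cE$ be a \emph{closed class}, that is, a strongly connected component of $\Theta$ with $\rho(\Theta[\cE])=1$. An irreducible substochastic matrix of spectral radius one is stochastic. So the rows of $H$ in $\cE$ have no nonzero entries outside $\cE$, and the restriction of $\varphi_t$ to $\cE$ is $(z-H(t)[\cE])^{-1}(v_t)_\cE$. We claim that $v_\cE=0$.

If $\cE\subset\cD$, this is clear. If $\cE\subset\cA$, then by Lemma \ref{bru} the restriction of $\varphi_t$ lies in $\cK_+\cap\cK_-$, so $(v_t)_\cE=0$.

Now let $\cE$ meet both groups. For the rest of this step we restrict all matrices and vectors to $\cE$, keeping their names. Then $\Theta$ is irreducible, so its proper principal submatrices have spectral radius less than one. By (i) and Lemma \ref{bru}, $\sigma(D(t))\subset\Omega_+$ and $\sigma(-A(t))\subset\Omega_-$ for all $t\in[0,1]$. By compactness, these spectra stay at a positive distance from $\Gamma$. Let $M_t$ be the function \eqref{MX} for $H(t)$, and put $K_t=M_tC(t)$.

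Let $\cI$ be the set of indices of the nonzero columns of $C$. It is nonempty, and $d_i>0$ for $i\in\cI$. The columns of $K_t$ and of the matrix $P$ in \eqref{loop} vanish outside $\cI$. Since $\Theta$ is irreducible, any $l\in\cI$ can be reached from any $i\in\cI$ by a walk of positive probability whose last step leaves $\cD$. Hence $P[\cI]$ is irreducible, and there is $\xi>0$ with $\xi^TP[\cI]\le\xi^T$. Define the semi-inner product
\[
\langle g,g'\rangle_*=\sum_{i\in\cI}\xi_id_i^2\langle g_i,g_i'\rangle .
\]
By \eqref{loop} and the Cauchy--Schwarz inequality,
$d_i^2|[K_tg]_i|^2\le\sum_{l\in\cI}[P]_{il}d_l^2|g_l|^2$ on $\Gamma$. Therefore $\|K_tg\|_*\le\|g\|_*$ for all $g$.

Write $\varphi_t=(f_t,g_t)$. By \eqref{key},
\[
g_t-(z+A(t))^{-1}y_t=M_tx_t-K_tg_t .
\]
The two terms on the left are orthogonal by Lemma \ref{orth}. Taking squared seminorms, we obtain
\begin{equation}\label{energy}
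\|(z+A(t))^{-1}y_t\|_*^2\le\|M_tx_t\|_*^2+2\,|\langle K_tg_t,M_tx_t\rangle_*| .
\end{equation}
The first term on the right tends to zero because $x_t\to0$.

To estimate the second, we may assume that $\Gamma$ is the real line or the unit circle. On $\Gamma$ we have $\overline{[M_tx_t]_i}\,|dz|=\psi_t\,dz$, where
\[
\psi_t(z)=\overline{[M_t(\bar z)x_t]_i}\qquad\text{or}\qquad
\psi_t(z)=\overline{[M_t(1/\bar z)x_t]_i}\,/(\jj z),
\]
respectively. The functions $K_t$ and $\psi_t$ are holomorphic in a strip or annulus around $\Gamma$ that does not depend on $t$. There, $K_t=O((1+|z|)^{-2})$ and $\psi_t=O(\|x_t\|)$, uniformly in $t$. Since $g_t\in\cK_+$, we can move the path of $\int_\Gamma[K_tg_t]_i\psi_t\,dz$ to a fixed parallel line or concentric circle in $\Omega_-$. On this path the $g_t$ are uniformly bounded, by (ii). So the integral is $O(\|x_t\|)$.

Thus \eqref{energy} gives $\|(z+A)^{-1}y\|_*=0$ in the limit, which implies $C(z+A)^{-1}y=0$. It follows that $\varphi=(0,(z+A)^{-1}y)\in\cK_-$. But $\varphi$ has no poles in $\Omega_-$. Hence $\varphi=0$, and the claim is proved.

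\medskip
(iv). We return to the full index set. Let $\cT$ be the complement of the union of the closed classes, so that $\rho(\Theta[\cT])<1$ if $\cT$ is nonempty. By (iii), $\varphi$ vanishes outside $\cT$, and therefore $\varphi_\cT=(z-H[\cT])^{-1}v_\cT$. By (i), $H[\cT]$ has no eigenvalue on $\Gamma$. So $v_\cT$ lies in the spectral subspace of $H[\cT]$ for $\Omega_+$, and its entries in $\cD$ are zero. Theorem \ref{main} and Lemma \ref{graph} give $v_\cT=0$; if $\cT$ meets only one group, this is immediate from Lemma \ref{bru}. Hence $v=0$, a contradiction.

So $\Phi(t)$ is bounded as $t\uparrow1$. By the Tarski--Seidenberg theorem it is a semialgebraic function of $t$. The real and imaginary parts of its entries are therefore monotone near $1$, and the limit exists. By continuity, the limit solves \eqref{nare} and is weakly extremal.
\end{proof}

\begin{remark}
Suppose that $Q_\omega$ has positive diagonal and that $Q_\omega u\ge0$ for some $u>0$. Then \eqref{dist} holds with $\ge$ in place of $>$, so Theorem \ref{weak} applies. This includes the irreducible singular class of \cite{DL21}, as well as reducible matrices. We do not assert that the limit is the only weakly extremal solution.
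\end{remark}

\section{Apply a doubling algorithm to solve the NARE \eqref{nare} in class $\mathbb H^\Gamma$}

The convergence theorems of \cite{LX,GLX,DLL} for the doubling algorithms SDA \cite{GuoLinXu} and ADDA \cite{WWL} rest on a comparison with an M-matrix equation, and they need sufficiently large parameters. We use Lemma \ref{gain} instead. For this purpose we first shift the unknown by the matrix $X_0$ of \eqref{MX}. Shifting by an approximate solution is the defect correction of Mehrmann \& Tan \cite{MT}, which Bini \& Meini \cite{BM} combined with doubling. The point here is that this particular shift excludes breakdown.

\subsection{The algorithm}

By \eqref{sim}, the equation for $X-X_0$ is the NARE associated with
\[
\check Q=\begin{pmatrix}D-CX_0&-C\\-X_0CX_0&A-X_0C\end{pmatrix},\qquad
\check H=J\check Q=U^{-1}HU,\qquad U=\begin{pmatrix}I&0\\X_0&I\end{pmatrix}.
\]
Choose finite points $\beta\in\Omega_+$ and $-\alpha\in\Omega_-$ that are symmetric with respect to $\Gamma$, that is, mirror images for a line and inverse points for a circle. Then
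\[
\mu(z)=\frac{z-\beta}{z+\alpha}
\]
has a constant modulus $\kappa$ on $\Gamma$, with $|\mu|<\kappa$ in $\Omega_+$ and $|\mu|>\kappa$ in $\Omega_-$. ADDA for $\check Q$ starts from
\begin{equation}\label{init}
\begin{pmatrix}E_0&-G_0\\-H_0&F_0\end{pmatrix}=I-(\alpha+\beta)T^{-1},\qquad
T=\check Q+\begin{pmatrix}\alpha I_n&0\\0&\beta I_m\end{pmatrix},
\end{equation}
and continues with
\begin{equation}\label{iter}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}

\subsection{Convergence}

\begin{theorem}\label{doubling}
Let the NARE \eqref{nare} be in class $\mathbb H^\Gamma$, with extremal solution $\Phi$. Let $\beta\in\Omega_+$ and $-\alpha\in\Omega_-$ be any points symmetric with respect to $\Gamma$. Then all inverses in \eqref{init} and \eqref{iter} exist, and
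\[
\limsup_{k\to\infty}\|\Phi-X_0-H_k\|^{1/2^k}\le\vartheta<1,\qquad
\vartheta=\max_{\lambda\in\sigma(H)\cap\Omega_+}\Big|\frac{\lambda-\beta}{\lambda+\alpha}\Big|\cdot
\max_{\lambda\in\sigma(H)\cap\Omega_-}\Big|\frac{\lambda+\alpha}{\lambda-\beta}\Big| .
\]
\end{theorem}

\begin{proof}
For $p\ge1$, let $\cL_p$ be the space of pairs $(u,u')$ with $(\check H-\beta)^pu=(\check H+\alpha)^pu'$. The polynomials $(z-\beta)^p$ and $(z+\alpha)^p$ are coprime. Hence $\cL_p$ has dimension $n+m$ and consists of the pairs
\begin{equation}\label{param}
u=(\check H+\alpha)^pv,\qquad u'=(\check H-\beta)^pv,\qquad v\in\mathbb C^{n+m}.
\end{equation}
If $(u,u')$ and $(u',u'')$ lie in $\cL_p$, then $(u,u'')\in\cL_{2p}$. We write $u=(x,y)$, $u'=(x',y')$ and $u''=(x'',y'')$, and we prove in turn:

i. if $(u,u')\in\cL_p$, $x=0$ and $y'=0$, then $u=u'=0$;

ii. the iteration is well defined;

iii. the error estimate holds.

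\medskip
(i). With $v$ from \eqref{param}, put
\[
(f,g)=(z-H)^{-1}U(u-\mu^{-p}u')
=\frac{(z-H)^{-1}\big[(z-\beta)^p(H+\alpha)^p-(z+\alpha)^p(H-\beta)^p\big]Uv}{(z-\beta)^p}.
\]
The bracket is divisible by $z-H$, so the numerator is a polynomial in $z$ of degree less than $p$. Hence $(f,g)\in\cK_+$ and $\mu^p(f,g)\in\cK_-$. Since $Uu=(0,y)$ and $Uu'=(x',X_0x')$, Lemma \ref{ident} gives
\[
g+MCg=(z+A)^{-1}y-\mu^{-p}e,\qquad e=X_0(z-D)^{-1}x'\in\cK_+ .
\]
By Lemma \ref{orth}, $[(z+A)^{-1}y]_i$ is orthogonal to $g_i$, and
$\langle\mu^{-p}e_i,g_i\rangle=\kappa^{-2p}\langle e_i,\mu^pg_i\rangle=0$.
Theorem \ref{main} and Lemma \ref{gain} now yield $g=0$. By \eqref{key}, the function $\mu^pf=-(z-D)^{-1}x'$ lies in $\cK_-\cap\cK_+$. So $x'=0$, and then $y=0$.

\medskip
(ii). We show by induction that the iterates exist and that $(u,u')\in\cL_{2^k}$ if and only if
\begin{equation}\label{sf}
x'=E_kx+G_ky',\qquad y=H_kx+F_ky' .
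\end{equation}
After multiplication by $J$, the equation of $\cL_1$ reads
\[
T\,(x',-y)=(T-\alpha-\beta)\,(x,-y').
\]
By (i), $T$ is nonsingular, and \eqref{init} gives \eqref{sf} for $k=0$.

Assume the claim for $k$, and put $p=2^k$. Suppose that $(I-G_kH_k)x'=0$. Set
\[
y'=H_kx',\qquad u=(0,F_ky'),\qquad u'=(x',y'),\qquad u''=(E_kx',0).
\]
By \eqref{sf}, both $(u,u')$ and $(u',u'')$ lie in $\cL_p$. Applying (i) to $(u,u'')\in\cL_{2p}$ gives $u=u''=0$. Then $(\check H+\alpha)^pu'=(\check H-\beta)^pu'=0$, so $u'=0$. Thus $I-G_kH_k$ is nonsingular, and so is $I-H_kG_k$.

For arbitrary $x$ and $y''$, the relations \eqref{sf} for $(u,u')$ and $(u',u'')$ are now solved by
\[
x'=(I-G_kH_k)^{-1}(E_kx+G_kF_ky''),\qquad y'=(I-H_kG_k)^{-1}(H_kE_kx+F_ky'').
\]
They give $x''=E_{k+1}x+G_{k+1}y''$ and $y=H_{k+1}x+F_{k+1}y''$. The resulting pairs $(u,u'')$ form an $(n+m)$-dimensional subspace of $\cL_{2p}$, hence all of it.

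\medskip
(iii). Suppose that $(x,X_0x)\in\cV_-$, and put $(f,g)=(z-H)^{-1}(x,X_0x)\in\cK_-$. By Lemma \ref{ident}, $g+MCg=X_0(z-D)^{-1}x\in\cK_+$. So $g=0$ by Lemmas \ref{orth} and \ref{gain}. Then $f=(z-D)^{-1}x\in\cK_-\cap\cK_+$, and $x=0$. Therefore $U^{-1}\cV_-$ is the range of a matrix $\binom YI$.

With $Z=\Phi-X_0$, we have
\[
\check H\binom IZ=\binom IZR,\qquad\check H\binom YI=\binom YI(-S),
\]
where $\sigma(R)=\sigma(H)\cap\Omega_+$ and $\sigma(-S)=\sigma(H)\cap\Omega_-$. The remaining computation is the usual one for doubling \cite{GuoLinXu,WWL}. Put
\[
\mathcal R=(R-\beta)(R+\alpha)^{-1},\qquad\mathcal S=(S-\alpha)(S+\beta)^{-1}.
\]
Then $\rho(\mathcal R)<\kappa$, $\rho(\mathcal S)<1/\kappa$ and $\vartheta=\rho(\mathcal R)\rho(\mathcal S)<1$. For $p=2^k$, corresponding columns of $\binom IZ$ and $\binom IZ\mathcal R^p$ form pairs in $\cL_p$. So do those of $\binom YI\mathcal S^p$ and $\binom YI$. By \eqref{sf},
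\[
Z=H_k+F_kZ\mathcal R^p,\qquad F_k=(I-H_kY)\mathcal S^p .
\]
With $\Delta_k=\mathcal S^pZ\mathcal R^p$, these identities give
\[
(Z-H_k)(I-Y\Delta_k)=(I-ZY)\Delta_k .
\]
Since $\limsup_k\|\Delta_k\|^{1/2^k}\le\vartheta$, the estimate follows.
\end{proof}

\begin{remark}
\mbox{}

1. For the half-plane \eqref{omega} we may take $\alpha=\beta=t(\omega+\jj(1-\omega))$ with any $t>0$, which is SDA for the shifted equation. For the unshifted equation with $\omega=1$ and deleted row sums $r_k$, the sufficient condition in \cite[Section 6.4]{DLL} is
\[
t^2>\max_k\,r_k\Big(\operatorname{Re}[Q]_{kk}+\frac{(\operatorname{Im}[Q]_{kk})^2}{\operatorname{Re}[Q]_{kk}-r_k}\Big).
\]
This threshold blows up when a row with a nonreal diagonal entry approaches the limit of dominance.

2. Guo \& Liang \cite[Theorem 2.2]{GuoLiang} exclude breakdown of the underlying fixed-point iteration for almost all admissible parameters, assuming that \eqref{nare} and \eqref{dual} both have stabilizing solutions. In class $\mathbb H^\Gamma$, Theorem \ref{doubling} has no exceptional symmetric pair, and it does not assume that \eqref{dual} has an extremal solution.
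\end{remark}

\section{Examples}

In this section $\Gamma$ is the imaginary axis and $\Omega_+$ is the right half-plane. All diagonal entries have real part $\pm1$, so $|z-h_k|\ge1$ on $\Gamma$. If in addition $\operatorname{Im}h_k=-\operatorname{Im}h_l=\ell>0$, then for $z=\jj s$,
\begin{equation}\label{quart}
|z-h_k|^2|z-h_l|^2=(s^2-\ell^2+1)^2+4\ell^2\ge(2\ell)^2 .
\end{equation}
The first example shows that class $\mathbb H^\Gamma$ cannot be reached from the earlier classes by scaling, rotating or shifting.

\begin{example}
Let $m=n=2$, $r>6$, $\ell=r^2$, and
\[
h=(1+\jj\ell,\ 1-\jj\ell,\ -1+\jj\ell,\ -1-\jj\ell),\qquad r_1=r_2=r,\qquad r_3=r_4=\frac1{2r}.
\]
Let every off-diagonal entry in row $k$ of $H$ have modulus $r_k/3$ and an arbitrary argument. By \eqref{quart}, $|z-h_1||z-h_2|\ge2\ell>r_1r_2$ on $\Gamma$. For all other pairs, $r_kr_l\le1/2$. So \eqref{oval} holds, and Theorems \ref{cassini} and \ref{doubling} apply.

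On the other hand, diagonal similarities preserve $|[H]_{12}[H]_{21}|=r^2/9$. Hence one of the first two Gershgorin discs always has radius at least $r/3>2$, and it contains $h_3$ or $h_4$ in its interior. The two groups of discs therefore overlap under every diagonal similarity. This remains true for $\chi H+\tau I$ with $\chi\ne0$ and $\tau\in\mathbb C$. None of these equations belongs to the earlier classes described in Section 1.
\end{example}

The second example concerns the rank condition. A matrix of zeros and ones has rank at most one exactly when its support is a product set. We show that for $m\ge4$ the equivalence in Theorem \ref{main} fails for every other zero-one block $W_C$.

\begin{proposition}\label{counter}
Let $m\ge4$, and let $W_C$ be any $n\times m$ matrix of zeros and ones of rank at least two. Then $W_C$ can be completed to a $\Gamma$-dominant pair $(h,W)$ such that, for some $H\in\cF(h,W)$, the NARE \eqref{nare} has no extremal solution.
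\end{proposition}

\begin{proof}
Since the support of $W_C$ is not a product set, there are $j_1\ne j_2$ in $\cD$ and $a_1\ne a_2$ in $\cA$ with $w_{j_1a_2}=w_{j_2a_1}=1$ and $w_{j_1a_1}=0$. Take two further indices $b_1,b_2\in\cA$, and put
\[
h_{j_1}=\overline{h_{j_2}}=1+9\jj,\qquad h_{a_1}=h_{b_1}=\overline{h_{a_2}}=\overline{h_{b_2}}=-1+9\jj .
\]
The other $h_k$ are $1$ on $\cD$ and $-1$ on $\cA$. With $c=5440$, let the only nonzero weights outside $W_C$ be
\[
w_{a_1b_1}=4c,\qquad w_{b_1j_1}=\frac12,\qquad w_{a_2b_2}=2c,\qquad w_{b_2j_2}=\frac1{4c}.
\]

A cycle of positive weight consists of one or two disjoint paths from the list
\[
(a_1,b_1,j_1),\qquad(b_1,j_1),\qquad(a_2,b_2,j_2),\qquad(b_2,j_2),
\]
joined by steps of weight one. These paths have weights $2c$, $1/2$, $1/2$ and $1/(4c)$, and the first cannot be closed on its own. So every cycle has weight at most $1/2$, except
\[
j_1\to a_2\to b_2\to j_2\to a_1\to b_1\to j_1,
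\]
which has weight $c$. For this cycle, \eqref{quart} bounds the left side of \eqref{cyc} from below by $18^3=5832>c$. Thus $(h,W)$ is $\Gamma$-dominant.

Let $[H]_{kl}=w_{kl}$ on the six steps of this cycle, and let all other off-diagonal entries be zero. Then $H\in\cF(h,W)$. The characteristic polynomial of the block on the cycle is $p_1p_2-c$, where
\[
p_1(z)=(z-h_{j_1})(z-h_{a_2})^2=\big((z-1)^2+85\big)(z+3+9\jj)-8(2+9\jj),
\]
and $p_2(z)=(z-h_{j_2})(z-h_{a_1})^2$ has the conjugate coefficients. At both points $\lambda_\pm=1\pm\jj\sqrt{85}$ we have $p_1=-8(2+9\jj)$ and $p_2=-8(2-9\jj)$. Hence $p_1p_2=64\cdot85=c$ there, and $\lambda_\pm$ are eigenvalues of $H$ in $\Omega_+$.

Take eigenvectors supported on the cycle, with entry $1$ at $j_1$. Their entries at $j_2$ are $p_1(\lambda_\pm)/(w_{a_2b_2}w_{b_2j_2})$, and these two numbers are equal. The difference of the eigenvectors is therefore a nonzero vector $(0,y)\in\cV_+$. By Lemma \ref{graph}, there is no extremal solution.
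\end{proof}

For the matrix just constructed, Lemma \ref{bru} shows that $z-H$ is a nonsingular H-matrix at every $z\in\Gamma$. In other words, even Varga's minimal Gershgorin set \cite{Varga65} misses $\Gamma$. Thus the ovals in Theorem \ref{cassini} cannot be replaced by Brualdi's sets or by the minimal Gershgorin set of an individual matrix.

\section{Conclusions}

For a line or a circle $\Gamma$ and weights with $\operatorname{rank}W_C\le1$, we have determined exactly when all NAREs of the family $\cF(h,W)$ have an extremal solution. For bounds on the deleted row sums, the answer is given by the ovals of Cassini, and it strictly extends the existence and uniqueness of extremal solutions in the classes $\mathbb H^*$ and $\mathbb H^\omega$. Under the same rank condition, weak dominance gives a weakly extremal solution. In class $\mathbb H^\Gamma$, doubling after one Sylvester solve converges quadratically, without breakdown, for all symmetric shifts.

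Two questions are left open. We have not studied the convergence of Newton's method or of the fixed-point iterations from the zero matrix in class $\mathbb H^\Gamma$. We also do not know whether Theorem \ref{cassini} holds for other Jordan curves, where Lemma \ref{orth} is not available.

\begin{thebibliography}{99}

\bibitem{BGKR} H. Bart, I. Gohberg, M. A. Kaashoek \& A. C. M. Ran (2010) \emph{A State Space Approach to Canonical Factorization with Applications}. Basel: Birkh\"auser.

\bibitem{BM} D. A. Bini \& B. Meini (2022) A defect-correction algorithm for quadratic matrix equations, with applications to quasi-Toeplitz matrices. arXiv:2212.09491.

\bibitem{Brauer} A. Brauer (1947) Limits for the characteristic roots of a matrix. II. \emph{Duke Math. J.}, 14, 21--26.

\bibitem{Brualdi} R. A. Brualdi (1982) Matrices, eigenvalues, and directed graphs. \emph{Linear Multilinear Algebra}, 11, 143--165.

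\bibitem{DL20} L. Dong \& J. Li (2020) A class of complex nonsymmetric algebraic Riccati equations associated with H-matrix. \emph{J. Comput. Appl. Math.}, 368.

\bibitem{DL21} L. Dong \& J. Li (2021) A new class of complex nonsymmetric algebraic Riccati equations with its $\omega$-comparison matrix being an irreducible singular M-matrix. \emph{Int. J. Comput. Math.}, 98.

\bibitem{DLL} L. Dong, J. Li \& X. Liu (2018) A new class of complex nonsymmetric algebraic Riccati equations. arXiv:1812.03688.

\bibitem{DLL21} L. Dong, J. Li \& X. Liu (2021) A parameterized class of complex nonsymmetric algebraic Riccati equations. \emph{Numer. Math. Theor. Meth. Appl.}, 14, 650--691.

\bibitem{GL} I. Gohberg \& J. Leiterer (2009) \emph{Holomorphic Operator Functions of One Variable and Applications}. Basel: Birkh\"auser.

\bibitem{Guo01} C.-H. Guo (2001) Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization for M-matrices. \emph{SIAM J. Matrix Anal. Appl.}, 23, 225--242.

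\bibitem{Guo07} C.-H. Guo (2007) A new class of nonsymmetric algebraic Riccati equations. \emph{Linear Algebra Appl.}, 426, 636--649.

\bibitem{Guo13} C.-H. Guo (2013) On algebraic Riccati equations associated with M-matrices. \emph{Linear Algebra Appl.}, 439, 2800--2814.

\bibitem{GLX} C.-H. Guo, C. Liu \& J. Xue (2015) Performance enhancement of doubling algorithms for a class of complex nonsymmetric algebraic Riccati equations. \emph{IMA J. Numer. Anal.}, 35, 270--288.

\bibitem{GuoLinXu} X.-X. Guo, W.-W. Lin \& S.-F. Xu (2006) A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation. \emph{Numer. Math.}, 103, 393--412.

\bibitem{GuoLiang} Z.-C. Guo \& X. Liang (2026) Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations. arXiv:2509.25942, version of November 2026.

\bibitem{tHKR} S. ter Horst, M. Kurula \& A. C. M. Ran (2024) A new systems theory perspective on canonical Wiener--Hopf factorization on the unit circle. arXiv:2409.17324.

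\bibitem{LT} H. Langer \& C. Tretter (1998) Spectral decomposition of some nonselfadjoint block operator matrices. \emph{J. Operator Theory}, 39, 339--359.

\bibitem{LX} C. Liu \& J. Xue (2012) Complex nonsymmetric algebraic Riccati equations arising in Markov modulated fluid flows. \emph{SIAM J. Matrix Anal. Appl.}, 33, 569--596.

\bibitem{MT} V. Mehrmann \& E. Tan (1988) Defect correction methods for the solution of algebraic Riccati equations. \emph{IEEE Trans. Automat. Control}, 33, 695--698.

\bibitem{Varga65} R. S. Varga (1965) Minimal Gerschgorin sets. \emph{Pacific J. Math.}, 15, 719--729.

\bibitem{Varga01} R. S. Varga (2001) Ger\v sgorin-type eigenvalue inclusion theorems and their sharpness. \emph{Electron. Trans. Numer. Anal.}, 12, 113--133.

\bibitem{VK} R. S. Varga \& A. Krautstengl (1999) On Ger\v sgorin-type problems and ovals of Cassini. \emph{Electron. Trans. Numer. Anal.}, 8, 15--20.

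\bibitem{WWL} W.-G. Wang, W.-C. Wang \& R.-C. Li (2012) Alternating-directional doubling algorithm for M-matrix algebraic Riccati equations. \emph{SIAM J. Matrix Anal. Appl.}, 33, 170--194.

\end{thebibliography}

\end{document}
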